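# Beyond Exact Collapse: The Critical Behavior of Neural Collapse in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural collapse ($\mathcal{NC}$) describes a trained classifier whose last-layer features are constant on each class and whose class means form a symmetric frame. Hong and Ling gave sufficient conditions for $\mathcal{NC}$ at the global minimizers of a regularized two-layer ReLU network on a Gaussian mixture. We describe these minimizers on both sides of the transition, at every width.

With $n$ samples per class in dimension $d$, collapse occurs above an explicit value $\alpha_*$ of $d/n$ and fails, even approximately, below it. Our main theorem concerns $d/n\to\alpha_*-\Delta$ with $\Delta$ small, where the problem no longer reduces to linear feasibility. The within-class variability of every global minimizer is then of order either $\Delta^2$ or $\Delta/\log(1/\Delta)$, and the geometry of the class means decides which. For two classes, the first law holds exactly when the means form an obtuse angle. We find the leading constant of the first law at every width under cross-entropy loss, and that of the second for wide networks under both cross-entropy and $\ell_2$-loss. The second law arises because optimal neurons switch off on a few samples of their own class.

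## 1 Introduction

Deep classifiers that are trained well beyond zero training error develop a rigid last layer. Papyan, Han and Donoho [1] named this neural collapse. For balanced data it has three geometric components:

- $\mathcal{NC}_1$: all features of a class coincide with the class mean.
- $\mathcal{NC}_2$: the class means have equal lengths and equal pairwise angles. For nonnegative features they are orthogonal.
- $\mathcal{NC}_3$: the linear classifier is aligned with the class means.

Most explanations use the unconstrained feature model, in which the features are free variables [3, 4, 5], or its nonnegative version [6, 7]. Inexact collapse has been studied by perturbing that model [8]. Results that involve the input data are more recent. They cover wide deep networks with weight decay [9], mean-field three-layer networks [10], deep residual networks [11], gradient flow on orthogonally separable data [12], and deep linear networks [13].

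The work closest to ours is that of Hong and Ling [2]. For a two-layer ReLU network with regularized activations, they reduce exact collapse to $K$ linear feasibility problems, one for each class. For a Gaussian mixture, their Theorems 2.3 and 2.4 give feasibility in two situations:

- $d/n\ge (K+1)/2+o(1)$;
- $d-n\gtrsim\log n$ and the signal-to-noise ratio (SNR) is at least of order $\sqrt{d\log n/(d-n)}$.

These conditions are only sufficient. Moreover, once feasibility fails, the reduction does not describe the minimizers. This leads to three questions.

*Can a very wide network come close to $\mathcal{NC}$ when exact collapse is impossible?* (Question 1)

*How much variability does a global minimizer have just below the transition?* (Question 2)

*How does the answer depend on the cluster structure?* (Question 3)

Our contribution is as follows. (a) We locate the transition at every fixed SNR and answer Question 1 negatively. (b) Our main result shows that the transition follows one of two laws, $\Delta^2$ or $\Delta/\log(1/\Delta)$, and gives leading constants. (c) We relate the two laws to the angles between the means.

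Locating the transition is a convex problem, which we treat with established tools [14, 15] in the spirit of [16, 17]. The new part is (b), which concerns the nonconvex training problem and all of its activation patterns.

Two ideas behind (b) come from the theory of the perceptron. Gardner [18] observed that the solution set shrinks to a ray at capacity. Gardner and Derrida [19] used the replica method to estimate the capacity gained by giving up a fraction of the samples, and Stojnic [20] proved one-sided bounds of this kind by Gaussian comparison. Our lower bound for a single neuron follows that route. We match it by a two-stage construction in which the abandoned samples are chosen from a small held-out block.

### 1.1 Notation

There are $K\geq2$ classes and $N=Kn$ samples. Class $k$ has index set $I_k$ and indicator vector $y_k\in\mathbb R^N$. The matrix $Y\in\mathbb R^{K\times N}$ has rows $y_k^\top$, and $e_k$ is the $k$-th basis vector of $\mathbb R^K$.

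We write $x_\pm=\max\{\pm x,0\}$, applied entrywise, and $\|\cdot\|$ for the Euclidean or operator norm. For vectors indexed by samples,
$$|v|_2=\Big(\frac1n\sum_i v_i^2\Big)^{1/2},\qquad |v|_1=\frac1n\sum_i|v_i|.$$

Inside an expectation or probability, a scalar $g$ is standard normal. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, all other parameters being fixed. The constants $c,C>0$ may change from line to line. They depend only on $K$, the normalized means, the loss, and the parameter $\lambda$ below.

### 1.2 Organization

Section 2 gives the model and the theorems, and Section 3 proves them. The appendix states the Gaussian comparison inequality that we use.

## 2 Preliminaries and main theorems

We use the model of [2]. Given data $X=[x_1,\dots,x_N]\in\mathbb R^{d\times N}$ and a width $D\ge K$, the features are $H=(W_1^\top X)_+\in\mathbb R^{D\times N}$, with columns $h_i$. The risk is
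$$R_N=\frac1N\sum_{k=1}^K\sum_{i\in I_k}\ell(W^\top h_i,e_k)+\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2, \tag{2.1}$$
where $W\in\mathbb R^{D\times K}$ and $\ell$ is either the cross-entropy loss or the $\ell_2$-loss $\frac12\|z-e_k\|^2$.

The possible rows of $H$ form a finite union of polyhedral cones, and (2.1) is coercive in $(W,H)$. Hence global minimizers exist. Let $R_\circ$ be the minimum of (2.1) when $H$ may be any nonnegative matrix. Let $\bar H=HY^\top/n$ be the matrix of mean features.

**Definition 2.1 (Neural collapse, after [2]).** Neural collapse occurs if some global minimizer satisfies $H=\bar HY$ and $\bar H^\top\bar H$ is a positive multiple of the identity.

We measure the failure of $\mathcal{NC}_1$ by the share of the feature energy that lies within classes:
$$\mathcal V=\frac{\|H-\bar HY\|_F^2}{\|H\|_F^2}.$$
This counts variability in all directions. The metric plotted in [2] counts it only along the centered class means.

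**Regularization.** We fix $\lambda=K\sqrt{n\lambda_W\lambda_H}$. Rescaling the two layers in opposite directions, we may assume $\lambda_W=\lambda/K$ and $\lambda_H=\lambda/N$. This changes neither the minimal risk nor $\mathcal V$. Define:

| Loss | $P$ | $\gamma$ | $a$ |
|---|---|---|---|
| $\ell_2$ | $\mathrm{Id}$ | $1$ | $1-\lambda$ |
| cross-entropy | $\mathrm{Id}-\frac1K\mathbf 1\mathbf 1^\top$ | $\sqrt{K/(K-1)}$ | $\log\big(\frac{K}{\lambda\gamma}-K+1\big)$ |

Put $b=a/\gamma$. We assume $0<\lambda\gamma<1$, so that $a>0$. This is the condition in [2, Theorem 2.1] for the unconstrained minimizer to be nonzero.

**Data model.** For $i\in I_k$, the sample $x_i$ is drawn from $\mathcal N(\mu_k,\sigma^2\mathrm{Id})$, independently of the others. The number $K$ and the Gram matrix of the vectors $\nu_k=\mu_k/\sigma$ are fixed, and $d/n\to\alpha\in(0,\infty)$. The means may be linearly dependent or zero. After scaling and rotating, $\sigma=1$ and the $\nu_k$ lie in the first $K$ coordinates.

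### 2.1 $\mathcal{NC}$ and the data dimension

For $m\in\mathbb R^K$ and $t\ge0$, set
$$A_k(m,t)=1+\|m\|^2+(\langle\nu_k,m\rangle-t)^2+\sum_{j\ne k}\mathbb E\Big(\langle\nu_j,m\rangle+\sqrt{1+\|m\|^2}\,g\Big)_+^2 .$$
Each expectation equals $\mathbb E(\langle\nu_j+\zeta,m\rangle+g)_+^2$ for an independent standard Gaussian vector $\zeta$, so it is convex in $m$. Thus $A_k$ is strongly convex.

Let $(m_k,t_k)$ be its minimizer, and define
$$\alpha_k=A_k(m_k,t_k),\qquad \tau_k=\sqrt{1+\|m_k\|^2},\qquad \alpha_*=\max_k\alpha_k.$$
Class $k$ is called *critical* if $\alpha_k=\alpha_*$. Strong convexity gives
$$A_k(m,t)\ge\alpha_k+c\|(m,t)-(m_k,t_k)\|^2\qquad(t\ge0). \tag{2.2}$$

**Theorem 2.1 (Exact and approximate collapse have the same threshold).** For either loss, the following hold w.h.p., simultaneously for all $D\ge K$.

(a) If $\alpha>\alpha_*$, then $\min R_N=R_\circ$ and every global minimizer exhibits $\mathcal{NC}$.

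(b) If $\Delta=\alpha_*-\alpha>0$, then $\min R_N\ge R_\circ+c\Delta^2$. Moreover, every choice of $W_1$ satisfies
$$\frac1n\|H-\bar HY\|_F^2+\|\bar H^\top\bar H-b\,\mathrm{Id}\|_F^2\ge c\Delta^2 .$$
Since $W_1$ can be rescaled, $\mathcal{NC}$ does not occur.

Part (b) answers Question 1. To compare with [2], note that $\alpha_*\le A_k(0,0)=(K+1)/2$, with equality when all means vanish.

If the means are linearly independent, take $t=0$ and $\|m\|=O(\sigma^{1/2})$ with $\langle\nu_k,m\rangle=0$ and $\langle\nu_j,m\rangle=-\sigma^{-1/2}$ for $j\neq k$. This shows that $\alpha_*\to1$ as $\sigma\to0$. So for each $\alpha>1$ a constant SNR suffices, in place of an SNR of order $\sqrt{\log n}$. Our results are asymptotic, and they do not cover the regime $d-n=o(n)$ that [2] allows.

### 2.2 $\mathcal{NC}$ below the threshold

For a critical class $k$ and small $\Delta=\alpha_*-\alpha>0$, define
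$$\omega_k=\begin{cases}\dfrac{\Delta}{2\tau_k^2\log(1/\Delta)},& t_k=0,\\[3mm] \dfrac{\Delta^2}{4\tau_k^2t_k^2},& t_k>0,\end{cases}\qquad\qquad \omega=\frac1K\sum_{k\text{ critical}}\omega_k .$$

**Theorem 2.2 (Critical behavior of the global minimizers).** For every $\varepsilon>0$ there is $\Delta_0>0$ with the following property. If $0<\Delta<\Delta_0$, then w.h.p. the statements below hold for all $D\ge K$ and all global minimizers of (2.1).

(a) Suppose $t_k=0$ for some critical class. Then, for either loss, both $\mathcal V$ and $2(R_N-R_\circ)/(\lambda b)$ lie between
$$(1-\varepsilon)\,\omega\qquad\text{and}\qquad\Big(1+\varepsilon+\frac CD\Big)\,\omega .$$
The lower bound on $\mathcal V$ remains valid if its numerator is summed only over the entries at which $H$ is zero.

(b) Suppose $t_k>0$ for every critical class. Then, for either loss, both $\mathcal V$ and $R_N-R_\circ$ lie between $c\Delta^2$ and $C\Delta^2$. For the cross-entropy loss,
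$$(1-\varepsilon)\,\omega\le\mathcal V\le(1+\varepsilon)\,\omega .$$

This answers Question 2. The quantity $\omega$ does not depend on the regularization strength, and the width never changes the order of $\mathcal V$.

In case (a), almost all the variability of a wide optimal network comes from activations that are exactly zero. The proof shows that these zeros lie in the class to which the neuron otherwise responds. For pure noise, $m_k=0$ and $t_k=0$, so the law for wide networks becomes
$$\mathcal V\sim\frac{\Delta}{2\log(1/\Delta)},\qquad \Delta=\frac{K+1}2-\alpha .$$

We do not determine the leading constant in (a) at bounded width, or in (b) under the $\ell_2$-loss.

### 2.3 $\mathcal{NC}$ and the angles between the means

**Proposition 2.3 (Which law applies).** If $\langle\mu_k,\mu_j\rangle\ge0$ for all $j\ne k$, then $t_k=0$. If $\langle\mu_k,\mu_j\rangle\le0$ for all $j\ne k$, with at least one strict inequality, then $t_k>0$.

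**Proof.** Let $m^0$ minimize the function obtained from $A_k$ by deleting $(\langle\nu_k,m\rangle-t)^2$. Without the constraint $t\ge0$, the minimizer of $A_k$ is $(m^0,\langle\nu_k,m^0\rangle)$. By strong convexity, $t_k>0$ if and only if $\langle\nu_k,m^0\rangle>0$.

Put $U_j=\langle\nu_j,m^0\rangle+\sqrt{1+\|m^0\|^2}\,g$. Stationarity and Gaussian integration by parts give
$$\Big(1+\sum_{j\ne k}\mathbb P(U_j>0)\Big)m^0=-\sum_{j\ne k}\mathbb E(U_j)_+\,\nu_j .$$
All the coefficients are positive. Taking the inner product with $\nu_k$ proves both claims. ∎

For $K=2$, the quadratic law therefore holds exactly when $\langle\mu_1,\mu_2\rangle<0$. For any $K$, means forming a centered regular simplex give the quadratic law, whereas orthogonal means give $\Delta/\log(1/\Delta)$. This answers Question 3.

## 3 Proofs

### 3.1 From networks to single neurons

This subsection is deterministic. For $H\ge0$, put
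$$V=\frac1n\|H-\bar HY\|_F^2,\qquad \Omega=\sum_{j\ne k}(\bar H^\top\bar H)_{jk},\qquad \mathcal E=V+\|\bar H^\top\bar H-b\,\mathrm{Id}\|_F^2,$$
and let $\mathcal G=K(R_N-R_\circ)$.

For both losses, the gradient of $\ell(\cdot,e_k)$ at $aPe_k$ is $-\lambda\gamma Pe_k$. Define
$$B_k(z)=\ell(z,e_k)-\ell(aPe_k,e_k)+\lambda\gamma\langle Pe_k,z-aPe_k\rangle,\qquad \mathcal B=\frac1n\sum_k\sum_{i\in I_k}B_k(W^\top h_i).$$
The function $B_k$ is convex and depends only on $Pz$. Its Hessian is at most the identity and is positive definite on the range of $P$. Consequently,
$$c\min\{x,x^2\}\le B_k(z)\le x^2/2,\qquad x=\|Pz-aPe_k\|. \tag{3.1}$$

The next lemma is a quantitative form of [2, Theorem 2.1].

**Lemma 3.1.** For all $W$ and all $H\ge0$,
$$\mathcal G=\mathcal B+\frac\lambda2\Big(V+\|W-\gamma\bar HP\|_F^2+(\gamma^2-1)\Omega\Big). \tag{3.2}$$
If $\mathcal G\le c$, then $\mathcal E\le C\mathcal G$.

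**Proof.** We have $\|H\|_F^2/n=\|\bar H\|_F^2+V$. So, up to an additive constant, $KR_N$ equals
$$\mathcal B+\frac\lambda2\big(\|W\|_F^2-2\gamma\langle W,\bar HP\rangle+\|\bar H\|_F^2+V\big).$$
Complete the square and use $\|\bar H\|_F^2-\gamma^2\|\bar HP\|_F^2=(\gamma^2-1)\Omega$. The result is the right side of (3.2). That expression is nonnegative. It vanishes when $H$ is $\sqrt b\,Y$ padded with zero rows and $W=\gamma\bar HP$. Hence the constant is $KR_\circ$.

Now let $\mathcal G\le c$. The penalty in (2.1) gives $\|\bar H\|_F\le C$. Jensen's inequality and (3.1) give $\|PW^\top\bar H-aP\|_F\le C\sqrt{\mathcal G}$. Together with (3.2), this yields
$$\|P(\bar H^\top\bar H-b\,\mathrm{Id})\|_F\le C\sqrt{\mathcal G}.$$
Since $V\le2\mathcal G/\lambda$, this settles the $\ell_2$-loss. For cross-entropy, the off-diagonal entries of $\bar H^\top\bar H$ lie between $0$ and $\Omega\le C\mathcal G$. The diagonal entries are then controlled because $\|PM\|_F=\|M\|_F/\gamma$ for diagonal $M$. ∎

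By a *neuron* we mean a vector $f=(X^\top\beta)_+$. It is *silent* at $i$ if $f_i=0$.

**Lemma 3.2.** Let $KL\le D$. Suppose $f_{k1},\dots,f_{kL}$ are neurons supported on $I_k$, with average $\bar f_k$. Then some network satisfies
$$\mathcal G=\frac{\lambda b}{2L}\sum_{k,l}|f_{kl}-y_k|_2^2+\frac1n\sum_k\sum_{i\in I_k}B_k\big(a(\bar f_k)_iPe_k\big).$$
The last term is at most $\frac{a^2}{2}\sum_k|\bar f_k-y_k|_2^2$.

**Proof.** Give $H$ the rows $\sqrt{b/L}\,f_{kl}$ and give $W$ the corresponding rows $\gamma\sqrt{b/L}\,Pe_k$. Set all remaining rows to zero. Then $\Omega=0$. The claims follow from (3.1), (3.2) and $\gamma\|Pe_k\|=1$. ∎

Conversely, consider any nonzero row $h^r$ of $H$, and let $u_{rj}=\bar H_{rj}$. Assign the row to a class $k=k(r)$ that maximizes $u_{rk}$, and define
$$u_r=u_{rk},\qquad f_r=\frac{h^r}{u_r},\qquad \eta_r=|f_r-y_k|_2^2,\qquad \theta_r=\sum_{j\ne k}\frac{u_{rj}}{u_r}.$$
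We call $u_r^2$ the *weight* of the row. If $V_r$ is its contribution to $V$, then
$$u_r^2\eta_r=V_r+\sum_{j\ne k(r)}u_{rj}^2,\qquad \sum_r\sum_{j\neq k(r)}u_{rj}^2\le\sum_ru_r^2\theta_r\le\Omega. \tag{3.3}$$

**Lemma 3.3.** If $\mathcal E\le1$, the rows assigned to each class have total weight $b+O(\sqrt{\mathcal E})$, and $\sum_ru_r^2\sqrt{\eta_r}\le C\sqrt{\mathcal E}$.

**Proof.** By (3.3), the total weight assigned to class $k$ differs from $(\bar H^\top\bar H)_{kk}$ by at most $\Omega\le K\sqrt{\mathcal E}$. Also $u_r^2\sqrt{\eta_r}\le u_r\sqrt{V_r}+u_r^2\theta_r$. Sum over $r$ and apply the Cauchy–Schwarz inequality. ∎

### 3.2 Lower bounds for a single neuron

Write $\beta=(m,w)\in\mathbb R^K\times\mathbb R^{d-K}$. Then
$$X^\top\beta=v(m)+Gw,\qquad v(m)_i=\langle\nu_j+\zeta_i,m\rangle\quad(i\in I_j),$$
where $G$ and the $\zeta_i$ are independent and standard Gaussian. Take further independent standard Gaussian vectors $\mathbf g\in\mathbb R^N$ and $\mathbf g'\in\mathbb R^{d-K}$, and set
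$$s=s(m,\rho)=v(m)+\rho\,\mathbf g .$$

**Transfer principle.** Consider triples $(m,\rho,p)$ with $\rho\ge0$, $\|m\|^2+\rho^2=1$ and $p\in\mathbb R^N$. Call such a triple *admissible* if $\|s-p\|\le\rho\|\mathbf g'\|$. For a deterministic compact set $\mathcal P$ of triples, Lemma 4.2(a), applied conditionally on the $\zeta_i$, gives
$$\mathbb P\big(\exists\beta:(m,\|w\|,X^\top\beta)\in\mathcal P\big)\le2\,\mathbb P(\mathcal P\text{ contains an admissible triple}). \tag{3.4}$$

By monotone limits, (3.4) extends to countable unions of compact sets. These include sets defined by finitely many strict or weak inequalities between continuous functions, as well as their finite unions and projections. The triples that violate any conclusion below form a set of this kind. It therefore suffices to prove each conclusion for all admissible triples.

For $\alpha\le\alpha_*$ we have $\|X\|\le C\sqrt n$ w.h.p., so we may also assume $|p|_2\le C$.

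**Uniform estimates.** On $I_j$, the entries of $s$ are independent $\mathcal N(\langle\nu_j,m\rangle,1)$ variables. The parameters $(m,\rho)$ and $t\in[0,C]$ range over a fixed compact set, so the uniform law of large numbers applies. In this subsection and the next, $o(1)$ tends to zero in probability as $n\to\infty$, uniformly in these parameters. In particular,
$$\frac1n\sum_{i\in I_k}(s_i-t)^2+\frac1n\sum_{i\notin I_k}(s_i)_+^2=\tilde A+o(1), \tag{3.5}$$
where $\tilde A\ge1$, and $\tilde A=\rho^2A_k(m/\rho,t/\rho)$ if $\rho>0$.

Let $T(q)=2q\log(\mathrm e/q)$, which is increasing on $[0,1]$. Uniformly over $S\subset I_j$ with $|S|\le qn$,
$$\frac1n\sum_{i\in S}(s_i-t)^2\le T(q)+C\sqrt{qT(q)}+o(1). \tag{3.6}$$
To see this, let $\tilde s_i=s_i-\langle\nu_j,m\rangle$. Uniformly in $M\ge0$,
$$\frac1n\sum_{i\in S}\tilde s_i^2\le qM+\mathbb E(g^2-M)_++o(1)\le qM+2\mathrm e^{-M/2}+o(1).$$
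Choose $M=2\log(1/q)$, and handle the bounded shift by the triangle inequality.

**Lemma 3.4.** There is a constant $\eta_0>0$ such that the following holds w.h.p. for any fixed $\alpha\le\alpha_k$ and $\iota>0$. Let $f=(X^\top\beta)_+$ be any neuron with $\eta=|f-y_k|_2^2\le\eta_0$. Let $qn$ be the number of samples in $I_k$ at which it is silent, so that $q\le\eta$. Then:

(a) $\alpha_k-\alpha\le Ct_k\sqrt\eta+C\eta+\tau_k^2T(q)+C\sqrt{qT(q)}+\iota$.

(b) The neuron is silent on at least $cn$ samples of every other class.

(c) If $t_k>0$, then $\frac1n\sum_{i\in I_k}\langle x_i,\beta\rangle_-^2\le C\sqrt\eta+\iota$.

(d) If $t_k>0$ and $f-y_k=\phi+\phi'$, where $\phi$ is supported on $I_k$ and $|\phi|_2\le1$, then
$$\alpha_k-\alpha\le(2\tau_kt_k+C\eta^{1/4})|\phi|_2+CT(\eta)+C|\phi'|_1^{9/10}+\iota .$$

**Proof.** Put $t=1/\|\beta\|$ and $p=tX^\top\beta$, so that $f=p_+/t$. Since $t(1-\sqrt\eta)\le|p|_2$, we have $t\le C$. By (3.4), we may assume that $(m,\rho,p)$ is admissible.

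Let $S$ be the silent set in $I_k$, and let $\xi=s-ty_k$. Define
$$Q=\frac1n\sum_{i\notin I_k,\ p_i>0}(s_i)_-^2,\qquad Q'=\frac1n\sum_{i\in S}(s_i-p_i)^2 .$$
If $p_i>0$, then $(s_i-p_i)^2\ge\xi_i^2-2t|\xi_i|\,|(f-y_k)_i|$. If $p_i\le0$, then $(s_i-p_i)^2\ge(s_i)_+^2$. Use these bounds for $i\notin S$ and sum. Admissibility and (3.5) give
$$\tilde A+Q+Q'\le\rho^2\alpha+E+o(1),\qquad E=\frac1n\sum_{i\in S}\xi_i^2+\frac{2t}n\sum_i|\xi_i|\,|(f-y_k)_i| .$$

By (3.6) and the Cauchy–Schwarz inequality, $E\le C\sqrt\eta+o(1)$. As $\tilde A\ge1$, a small $\eta_0$ forces $\rho\ge c$. Let $x=\|(m,t)/\rho-(m_k,t_k)\|$, which is then bounded. Dividing by $\rho^2$ and applying (2.2), we obtain
$$\alpha_k-\alpha+cx^2+Q+Q'\le\rho^{-2}E+o(1). \tag{3.7}$$
In particular,
$$x^2+Q+Q'\le C\sqrt\eta+o(1). \tag{3.8}$$

For (a), note that $\rho^{-2}=1+\|m/\rho\|^2\le\tau_k^2+Cx$ and $t/\rho\le t_k+x$. Also $T(q)\le C\sqrt\eta$. Thus
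$$\rho^{-2}E\le\tau_k^2T(q)+C\sqrt{qT(q)}+Ct_k\sqrt\eta+Cx\sqrt\eta+o(1).$$
The term $Cx\sqrt\eta$ is at most $cx^2+C\eta$, and $cx^2$ cancels against the left side of (3.7).

For (b), suppose that class $j\ne k$ has fewer than $c_1n$ silent samples. Then (3.6) gives
$$Q\ge\mathbb E(\langle\nu_j,m\rangle+g)_-^2-CT(c_1)-o(1).$$
This is bounded below by a positive constant when $c_1$ is small. For small $\eta_0$, that contradicts (3.8).

For (c), if $t_k>0$ and $\eta_0$ is small, then (3.8) gives $t\ge c$. Moreover,
$$\frac1n\sum_{i\in S}p_i^2\le2Q'+\frac2n\sum_{i\in S}s_i^2\le C\sqrt\eta+o(1).$$
Divide by $t^2$.

For (d), $t_k>0$ implies $t_k=\langle\nu_k,m_k\rangle$. Hence
$$\rho^{-2}\,t\,|\xi_{I_k}|_2=\frac t\rho\Big(1+\frac{\|m\|^2}{\rho^2}+\frac{(\langle\nu_k,m\rangle-t)^2}{\rho^2}\Big)^{1/2}+o(1)\le\tau_kt_k+Cx+o(1).$$
Together with (3.8), this bounds the contribution of $\phi$ to $\rho^{-2}E$. For $\phi'$, Hölder's inequality gives
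$$\frac1n\sum_i|\xi_i\phi_i'|\le\Big(\frac1n\sum_i\xi_i^{20}\Big)^{1/20}|\phi'|_1^{9/10}|\phi'|_2^{1/10}\le C|\phi'|_1^{9/10}.$$
The sum over $S$ contributes at most $CT(\eta)+o(1)$. Insert these three bounds into (3.7). ∎

### 3.3 Construction of nearly collapsed neurons

Put $\psi_k=(\langle\nu_k,m_k\rangle-t_k)/\tau_k$.

**Lemma 3.5.** (a) Let $I\subset I_k$ be deterministic, with $|I|/n\to1-\kappa$. Suppose $\alpha>\alpha_k-\kappa\tau_k^2(1+\psi_k^2)$. Then there is $R$, independent of $n$, such that w.h.p. some $\beta$ with $\|\beta\|\le R$ satisfies $\langle x_i,\beta\rangle=1$ on $I$ and $\langle x_i,\beta\rangle\le0$ outside $I_k$.

(b) Suppose $t_k>0$ and $\Delta=\alpha_k-\alpha>0$ is small. Then w.h.p. some neuron $f$ supported on $I_k$ satisfies
$$|f-y_k|_2\le\frac{(1+\sqrt\Delta)\Delta}{2\tau_kt_k},\qquad \max_i|(f-y_k)_i|\le\frac{\sqrt\Delta}{t_k}.$$

**Proof.** Let $\mathcal Q\subset\mathbb R^N$ be compact and convex. Apply Lemma 4.2(b) to the set
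$$\{(w,v(m_k)-p):\|w\|\le1,\ p\in\mathcal Q\},$$
and test with $w=\mathbf g'/\|\mathbf g'\|$. This gives the following criterion. Let $s=s(m_k,1)$. If $\min_{p\in\mathcal Q}|s-p|_2^2$ is w.h.p. at most a constant smaller than $\alpha$, then w.h.p. $X^\top(m_k,w)\in\mathcal Q$ for some $\|w\|\le1$.

We intersect the sets below with $[-n,n]^N$ to make them compact. W.h.p. this does not affect the choices of $p$.

For (a), require $p_i=t$ on $I$ and $p_i\le0$ outside $I_k$. The squared distance converges to
$$A_k(m_k,t)-\kappa\big(\tau_k^2+(\langle\nu_k,m_k\rangle-t)^2\big).$$
This is smaller than $\alpha$ at $t=t_k$, and hence also at some $t>t_k$. Take $\beta=(m_k,w)/t$.

For (b), put $r=(1+\sqrt\Delta)\Delta/(2\tau_k)\le\Delta$. Require $p_i\le0$ outside $I_k$, together with
$$|p_{I_k}-t_k\mathbf 1|_2\le r,\qquad |p_i-t_k|\le\sqrt\Delta\quad(i\in I_k).$$
On $I_k$ we have $s_i=t_k+\tau_k\tilde g_i$ with $\tilde g_i$ standard normal. Choose $p_i=t_k+r\tilde g_i\mathbf 1\{|\tilde g_i|\le\Delta^{-1/2}\}$ there, and $p_i=\min\{s_i,0\}$ elsewhere. This vector is feasible w.h.p., and $|s-p|_2^2$ converges to
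$$\alpha_k-(2\tau_kr-r^2)\,\mathbb E\big[g^2\mathbf 1\{|g|\le\Delta^{-1/2}\}\big]=\alpha-\Delta^{3/2}+O(\Delta^2)<\alpha .$$
Divide the resulting neuron by $t_k$. ∎

The next lemma attains the term $\tau_k^2T(q)$ in Lemma 3.4(a). The silent set has to be chosen from the data, since by Lemma 3.5(a) removing a fixed set of $qn$ samples gains only order $q$.

**Lemma 3.6.** Fix a sufficiently small $\delta>0$, and let $\Delta=\alpha_k-\alpha>0$ be sufficiently small in terms of $\delta$. Let $J\subset I_k$ be deterministic, with $|J|=\lfloor\delta n\rfloor$. Then w.h.p. there is $S\subset J$ such that $y_k-\mathbf 1_S$ is a neuron and
$$\frac{|S|}n\le(1+C\sqrt\delta)\,\frac{\Delta}{2\tau_k^2\log(1/\Delta)} .$$

**Proof.** Put
$$\kappa=\frac{(1+\delta)\Delta}{\tau_k^2(1+\psi_k^2)}<\delta,$$
and take $R$ from Lemma 3.5(a) for this $\kappa$. Define
$$\mathcal K=\{\beta:\ \|\beta\|\le R,\ \ \langle x_i,\beta\rangle=1\text{ on }I_k\setminus J,\ \ \langle x_i,\beta\rangle\le0\text{ outside }I_k\}.$$
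This compact convex set is w.h.p. nonempty, and it is independent of the samples in $J$. Write $\hat\beta=\beta/\|\beta\|$ and $\psi(\beta)=(\langle\nu_k,\beta\rangle-1)/\|\beta\|$.

**Step 1: $\mathcal K$ is close to a ray.** We claim that w.h.p., for all $\beta,\beta'\in\mathcal K$,
$$|\psi(\beta)-\psi_k|\le C\sqrt\delta,\qquad \langle\hat\beta,\hat\beta'\rangle\ge1-C\sqrt\delta . \tag{3.9}$$

Consider an admissible triple with $p_i=t\ge0$ on $I_k\setminus J$ and $p_i\le0$ outside $I_k$. As before, $t\le C$. Whenever $p_i\le0$,
$$(s_i-p_i)^2\ge(s_i)_+^2+((s_i)_-+p_i)^2 .$$
Summing over $i\notin J$ gives
$$\tilde A-C\delta+\frac1n\sum_{i\notin I_k}((s_i)_-+p_i)^2\le\rho^2\alpha+o(1).$$
Hence $\rho\ge c$. By (2.2), the pair $(m,t)$ is within $C\sqrt\delta$ of $(m_k,t_k)/\tau_k$, and the displayed average is at most $C\delta$. By (3.4), this proves the first bound in (3.9).

It also controls the linear functional $\Lambda(\beta)=-\frac1n\sum_{i\notin I_k}\langle x_i,\beta\rangle$. On the convex cone generated by $\mathcal K$,
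$$\Lambda(\beta)=\big(\Lambda_*+O(\sqrt\delta)\big)\|\beta\|,\qquad \Lambda_*=\sum_{j\ne k}\mathbb E\big(\langle\nu_j,m_k\rangle/\tau_k+g\big)_->0 .$$
Apply this to $\hat\beta$, $\hat\beta'$ and their sum. Linearity gives $\|\hat\beta+\hat\beta'\|\ge2-C\sqrt\delta$, which is the second bound.

**Step 2: $\mathcal K$ has large Gaussian width.** For an independent standard Gaussian $\mathbf g'\in\mathbb R^d$, let
$$\Psi=\max_{\beta\in\mathcal K}\frac{\langle\mathbf g',\hat\beta\rangle}{\sqrt{1+\psi(\beta)^2}} .$$
Fix $J'\subset J$ of size $n'=|J|-\lceil\kappa n\rceil$. By Lemma 3.5(a), w.h.p. some $\beta\in\mathcal K$ also satisfies $\langle x_i,\beta\rangle=1$ on $J'$. So, w.h.p., this event has conditional probability at least $2/3$ given the samples outside $J$.

Apply Lemma 4.2(a) to the noise in $J'$. With conditional probability at least $1/3$, some $\beta\in\mathcal K$ satisfies
$$\langle\mathbf g',\hat\beta\rangle\ge\|\psi(\beta)\mathbf 1+\mathbf g\|=(1+o(1))\sqrt{n'(1+\psi(\beta)^2)},$$
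where $\mathbf g$ is now standard Gaussian in $\mathbb R^{n'}$. Since $\Psi$ is a $1$-Lipschitz function of $\mathbf g'$, its conditional variance is at most one. Therefore
$$\Psi/\sqrt n\ge\sqrt{\delta-\kappa}-o(1). \tag{3.10}$$

**Step 3: choosing the silent set.** Let $u$ be the direction of the minimum-norm point of $\mathcal K$. For $i\in J$, put $\xi_i=\langle x_i-\nu_k,u\rangle$. With a large constant $C_1$, define $q$, $\vartheta$ and $S$ by
$$q=\frac{(1+C_1\sqrt\delta)\Delta}{2\tau_k^2\log(1/\Delta)},\qquad \delta\,\mathbb P(g<-\vartheta)=q,\qquad S=\{i\in J:\xi_i<-\vartheta\}.$$
Then $|S|/n\to q$ in probability. Also $\vartheta^2\sim2\log(1/\Delta)$ as $\Delta\to0$.

Condition on the samples outside $J$ and on $\xi$. The noise of the samples in $J$, projected onto $u^\perp$, is still standard Gaussian. Let $\beta_\perp$ be the projection of $\beta$ onto $u^\perp$. Apply Lemma 4.2(b) to the compact convex set of pairs
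$$\big(\beta_\perp,\ \langle\nu_k,\beta\rangle\mathbf 1+\langle u,\beta\rangle\xi-p\big),$$
where $\beta\in\mathcal K$, $p_i=1$ on $J\setminus S$, and $-n\le p_i\le0$ on $S$. A solution gives the required neuron. It remains to show that the quantity $\Gamma$ of that lemma is positive w.h.p.

Use the projection of $\mathbf g'$ as the Gaussian vector in $u^\perp$, and take the $\beta$ that attains $\Psi$. This $\beta$ is independent of $\xi$ and of the other Gaussian vector $\mathbf g\in\mathbb R^J$. Put
$$\psi=\psi(\beta),\qquad r=\langle u,\hat\beta\rangle,\qquad U_i=r\xi_i+\sqrt{1-r^2}\,\mathbf g_i .$$
Given $\mathcal K$ and $\mathbf g'$, the $U_i$ are independent standard normals. With the best choice of $p$, the squared norm in $\Gamma$, divided by $n\|\beta\|^2$, is w.h.p.
$$\frac1n\sum_{i\in J}(\psi+U_i)^2-\frac1n\sum_{i\in S}(\psi+U_i)^2+\frac1n\sum_{i\in S}\big(\langle\nu_k,\hat\beta\rangle+U_i\big)_+^2 .$$
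By the law of large numbers, this is at most
$$\delta(1+\psi^2)-q(r\vartheta-C)^2+Cq+o(1).$$

By (3.9), for small $\Delta$,
$$q(r\vartheta-C)^2-Cq\ge(1-C\sqrt\delta)(1+C_1\sqrt\delta)\frac{\Delta}{\tau_k^2},\qquad \kappa(1+\psi^2)\le(1+C\sqrt\delta)\frac\Delta{\tau_k^2}.$$
Choose $C_1$ large and then $\delta$ small. The normalized squared norm is then below $(\delta-\kappa)(1+\psi^2)$ by a margin independent of $n$.

On the other hand, $\langle\mathbf g',u\rangle$ is standard normal, so (3.10) gives
$$\frac{\langle\mathbf g',\beta_\perp\rangle}{\sqrt n\,\|\beta\|}\ge\sqrt{(\delta-\kappa)(1+\psi^2)}-o(1).$$
Thus $\Gamma>0$ w.h.p. ∎

### 3.4 Proof of Theorem 2.1

For (a), Lemma 3.5(a) with $\kappa=0$ shows that every $y_k$ is a neuron. Lemma 3.2 gives $\min\mathcal G=0$, and Lemma 3.1 gives $\mathcal E=0$ at every minimizer.

For (b), take a critical class $k$ and $\iota=\Delta/2$. By Lemma 3.4(a), every neuron satisfies $|f-y_k|_2\ge c\Delta$. This includes the neurons with $\eta>\eta_0$, because $\Delta\le\alpha_*$. If $\mathcal E\le1$, Lemma 3.3 therefore gives
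$$(b-C\sqrt{\mathcal E})\,c\Delta\le C\sqrt{\mathcal E}.$$
Hence $\mathcal E\ge c\Delta^2$ in all cases, and Lemma 3.1 gives $\mathcal G\ge c\Delta^2$. None of the events used depends on $D$. ∎

### 3.5 Proof of Theorem 2.2

Take $\Delta$ so small that $\alpha>\alpha_k$ for every noncritical class. For these classes, $y_k$ is a neuron w.h.p.

We work on the events of Lemmas 3.4–3.6, with $\iota=\Delta^2$. The rest of the argument is deterministic. From now on, $o(\cdot)$ refers to $\Delta\to0$, uniformly in $n$, $D$ and the minimizer. Whenever $\mathcal G=o(1)$, Lemma 3.1 gives
$$\mathcal V=(1+o(1))\frac{V}{Kb}. \tag{3.11}$$

#### 3.5.1 Part (a)

**Upper bound.** Fix a small $\delta$ and $\lfloor1/\delta\rfloor$ disjoint blocks of size $\lfloor\delta n\rfloor$ in each class. Put $L=\min\{\lfloor D/K\rfloor,\lfloor1/\delta\rfloor\}$.

For a critical class with $t_k=0$, apply Lemma 3.6 to each block and keep $L$ of the resulting neurons. Their silent sets in $I_k$ are disjoint, so
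$$|f_{kl}-y_k|_2^2\le(1+C\sqrt\delta)\,\omega_k,\qquad |\bar f_k-y_k|_2^2\le C\omega_k/L .$$
For a critical class with $t_k>0$, repeat the neuron of Lemma 3.5(b). Its squared error is $O(\Delta^2)=o(\omega)$. For a noncritical class, repeat $y_k$.

By Lemma 3.2 and (3.2), every minimizer satisfies
$$V\le\frac{2\mathcal G}\lambda\le\Big(1+C\sqrt\delta+\frac CD+o(1)\Big)Kb\,\omega . \tag{3.12}$$

**Lower bound.** By (3.12) and Lemma 3.1, $\mathcal E\le C\Delta/\log(1/\Delta)$. Let $k$ be critical with $t_k=0$. By Lemma 3.3 and Markov's inequality, the rows assigned to $k$ that satisfy
$$\eta_r\le\frac{\Delta}{\log^{3/4}(1/\Delta)}$$
have total weight $b-o(1)$.

For such a row, let $q\le\eta_r$ be its silent fraction in $I_k$. Both $\eta_r$ and $\sqrt{qT(q)}$ are $o(\Delta)$, so Lemma 3.4(a) gives $\tau_k^2T(q)\ge(1-o(1))\Delta$. For each fixed $x>0$ we have $\tau_k^2T(x\omega_k)\sim x\Delta$. Since $T$ is increasing, it follows that $q\ge(1-o(1))\omega_k$.

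Each silent entry differs from its class mean by $u_r$. These entries alone thus contribute $u_r^2q$ to $V$. Summing over rows and classes, the zero entries of $H$ contribute at least $(1-o(1))Kb\,\omega$.

Combine this with (3.11) and (3.12). Choose first $\delta$ and then $\Delta_0$ in terms of $\varepsilon$. ∎

#### 3.5.2 Part (b): the order

Lemmas 3.5(b) and 3.2, with $L=1$, give $\lambda V/2\le\mathcal G\le C\Delta^2$.

Let $k$ be critical. By Lemma 3.3, the rows assigned to $k$ with $\eta_r\le\eta_0$ have total weight $b-o(1)$. For each of them, Lemma 3.4(a) gives $\eta_r\ge c\Delta^2$, and Lemma 3.4(b) gives $V_r\ge c\sum_{j\ne k}u_{rj}^2$. By (3.3), $V_r\ge cu_r^2\eta_r$.

Summing yields $V\ge c\Delta^2$. With (3.2) and (3.11), this proves the bounds for both losses. ∎

#### 3.5.3 Part (b): the constant for cross-entropy

Let $M_k$ be the Hessian of $B_k$ at $aPe_k$. It satisfies $M_kP=M_k$. The number $\chi=a^2e_k^\top M_ke_k>0$ does not depend on $k$. Lemmas 3.2 and 3.5(b), with Taylor's formula, give
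$$\mathcal B+\frac\lambda2V\le\mathcal G\le(1+o(1))\,\frac{\chi+\lambda b}2\,K\omega .$$
It therefore suffices to prove
$$V\ge(1-o(1))\,bK\omega,\qquad \mathcal B\ge(1-o(1))\,\frac\chi2K\omega . \tag{3.13}$$
These three inequalities force $V\sim bK\omega$, and (3.11) then finishes the proof.

**Step 1: the variability.** Here $\gamma>1$, so (3.2) gives $\Omega\le C\Delta^2$. By (3.3),
$$\sum_ru_r^2(\eta_r+\theta_r)\le C\Delta^2 .$$
Call a row *good* if $\eta_r+\theta_r\le\Delta^{7/4}$. The other rows have total weight $O(\Delta^{1/4})$.

For a good row of a critical class $k$, split $f_r-y_k$ into its part $\phi$ on $I_k$ and the remainder $\phi'$. Then $|\phi'|_1=\theta_r$. Lemma 3.4(d) gives $|\phi|_2^2\ge(1-o(1))\omega_k$. Since $V_r\ge u_r^2|\phi|_2^2$, the first bound in (3.13) follows.

**Step 2: averaging rows does not reduce the error.** Fix a critical class $k$. Write its good rows as $f_r=(X^\top\beta_r)_+$, and let $\pi_r\propto u_r^2$ be probability weights on them. Set
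$$\bar f=\sum_r\pi_rf_r,\qquad \tilde f=\Big(X^\top\sum_r\pi_r\beta_r\Big)_+ .$$
Then $\tilde f$ is a neuron, and $0\le\tilde f\le\bar f$.

On $I_k$ we have $\bar f-\tilde f\le\sum_r\pi_r(X^\top\beta_r)_-$. By Lemma 3.4(c) and the Cauchy–Schwarz inequality, each $(X^\top\beta_r)_-$ has $|\cdot|_1$-norm on $I_k$ at most
$$\sqrt{\eta_r}\,\big(C\sqrt{\eta_r}+\Delta^2\big)^{1/2}\le C\Delta^{21/16}.$$
Outside $I_k$, the $|\cdot|_1$-norm of $\bar f$ is at most $\Delta^{7/4}$. Hence $|\bar f-\tilde f|_1\le C\Delta^{21/16}$, and
$$|\tilde f-y_k|_2^2\le|\bar f-y_k|_2^2+2|\bar f-\tilde f|_1\le C\Delta^{21/16}.$$

Apply Lemma 3.4(d) to $\tilde f$, noting that $\frac{21}{16}\cdot\frac9{10}>1$. We obtain the implication
$$\bar f-1=\phi+\phi'\text{ on }I_k,\quad|\phi'|_1\le C\Delta^{3/2}\quad\Longrightarrow\quad|\phi|_2^2\ge(1-o(1))\,\omega_k . \tag{3.14}$$

**Step 3: the loss.** For $i\in I_k$, let $z_i=W^\top h_i$, and let $\bar z$ be the mean of these vectors. If $w_r$ are the rows of $W$, then
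$$z_i-\bar z=\sum_rw_r(H_{ri}-u_{rk}).$$
We simplify this sum in three steps, measuring errors as vectors indexed by $I_k$.

- Replace $w_r$ by $\gamma u_rPe_{k(r)}$. By (3.2) and (3.3), this changes $W$ by $O(\Delta)$ in Frobenius norm. The error is $O(\Delta\sqrt V)=O(\Delta^2)$ in $|\cdot|_2$.
- Discard the rows assigned to other classes. The error is at most $C\sum_{k(r)\ne k}u_ru_{rk}\le C\Delta^2$ in $|\cdot|_1$.
- Discard the remaining rows that are not good. The error is $O(\Delta^{1/8}\sqrt V)=o(\Delta)$ in $|\cdot|_2$.

The good rows have total weight $b+o(1)$, and $\bar f-1$ has $|\cdot|_2$-norm $O(\Delta)$ on $I_k$. Therefore
$$z_i-\bar z=a(\bar f_i-1)Pe_k, \tag{3.15}$$
up to one error that is $o(\Delta)$ in $|\cdot|_2$ and another that is $O(\Delta^2)$ in $|\cdot|_1$.

Put $d_i=Pz_i-aPe_k$ and $d_i'=d_i\mathbf 1\{\|d_i\|\le\sqrt\Delta\}$. By (3.1) and $\mathcal B\le C\Delta^2$,
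$$\frac1n\sum_{i\in I_k}\|d_i-d_i'\|\le C\Delta^{3/2}.$$
Define the linear functional $F(z)=a\,e_k^\top M_kz/\chi$. It satisfies $F(Pz)=F(z)$ and $F(aPe_k)=1$. By the Cauchy–Schwarz inequality, $z^\top M_kz\ge\chi F(z)^2$.

Apply $F$ to (3.15). This shows that $\bar f-1$ equals the centered version of $(F(d_i'))_{i\in I_k}$, up to errors that are $o(\Delta)$ in $|\cdot|_2$ and $O(\Delta^{3/2})$ in $|\cdot|_1$. Centering does not increase $|\cdot|_2$, so (3.14) gives
$$\frac1n\sum_{i\in I_k}F(d_i')^2\ge(1-o(1))\,\omega_k .$$

Finally, Taylor's formula gives
$$B_k(z_i)\ge(1-o(1))\tfrac12\,d_i'^\top M_kd_i'\ge(1-o(1))\tfrac\chi2F(d_i')^2 .$$
Summing over the samples of all critical classes proves the second bound in (3.13). ∎

## 4 Appendix

We use Gordon's comparison inequality [14] in the form given in [15].

**Theorem 4.1 (Gaussian min–max theorem).** Let $G\in\mathbb R^{M\times M'}$, $\mathbf g\in\mathbb R^M$ and $\mathbf g'\in\mathbb R^{M'}$ have independent standard normal entries. Let $w$ and $u$ range over compact sets, and let $F$ be continuous. Then, for every real $x$,
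$$\mathbb P\Big(\min_w\max_u\big[u^\top Gw+F(w,u)\big]<x\Big)\le2\,\mathbb P\Big(\min_w\max_u\big[\|w\|\langle\mathbf g,u\rangle+\|u\|\langle\mathbf g',w\rangle+F(w,u)\big]\le x\Big).$$

Either variable may carry an auxiliary component $v$ that appears only in $F$. To see this, apply the theorem to $(w,\varepsilon v)$ or $(u,\varepsilon v)$ with an enlarged Gaussian matrix, and let $\varepsilon\to0$.

**Lemma 4.2.** Let $\mathcal T\subset\mathbb R^{M'}\times\mathbb R^M$ be nonempty and compact. Let $\mathcal A$ be the event that $Gw+v=0$ for some $(w,v)\in\mathcal T$, and put
$$\Gamma=\max_{(w,v)\in\mathcal T}\Big(\langle\mathbf g',w\rangle-\big\|v+\|w\|\mathbf g\big\|\Big).$$

(a) $\mathbb P(\mathcal A)\le2\,\mathbb P(\Gamma\ge0)$.

(b) If $\mathcal T$ is convex, then $\mathbb P(\mathcal A^c)\le2\,\mathbb P(\Gamma\le0)$.

**Proof.** On $\mathcal A$ we have $\min_{\mathcal T}\max_{\|u\|\le1}u^\top(Gw+v)=0$. The corresponding auxiliary value in Theorem 4.1 is
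$$\min_{\mathcal T}\Big(\big\|v+\|w\|\mathbf g\big\|+\langle\mathbf g',w\rangle\Big)_+ .$$
Letting $x\downarrow0$ and replacing $\mathbf g'$ by $-\mathbf g'$ gives (a).

For (b), on $\mathcal A^c$ the compact convex set $\{Gw+v:(w,v)\in\mathcal T\}$ misses the origin. Strict separation gives
$$\min_{\|u\|=1}\max_{\mathcal T}u^\top(Gw+v)<0 .$$
Apply Theorem 4.1 to $G^\top$. The auxiliary value is
$$\min_{\|u\|=1}\max_{\mathcal T}\big[\langle\mathbf g',w\rangle+\langle u,v+\|w\|\mathbf g\rangle\big],$$
which is at least $\Gamma$. ∎
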